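# The Approximability Threshold for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time algorithm can control a partially observable Markov decision process with $n$ states, horizon $n$ and non-negative rewards. Lusena, Goldsmith and Mundhenk showed that no constant factor can be guaranteed unless P = PSPACE. Let $\Lambda(n)=n(\log\log n)^2/\log n$. For every fixed $0<\varepsilon\le1$, we give a deterministic algorithm that runs in time $n^{O(1/\varepsilon)}$ and finds a policy within a factor $2^{\varepsilon\Lambda(n)}$ of optimal. Under the Exponential Time Hypothesis, this factor requires time $n^{\Omega(1/\varepsilon)}$, and no polynomial-time algorithm achieves a factor $2^{o(\Lambda(n))}$. The lower bounds hold even for unobservable processes.

## 1. Introduction

A planner that cannot promise to be good may still ask how bad it has to be. For partially observable Markov decision processes (POMDPs), optimal finite-horizon planning is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987). The main theorem of Lusena, Goldsmith, and Mundhenk (2001) says that it remains so if one asks only for a constant fraction of the optimal value. That theorem leaves open which fraction *can* be guaranteed efficiently.

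We answer this question in their model, where the horizon equals the number $n$ of states. The answer is governed by the function

$$\Lambda(n)=\frac{n(\log\log n)^2}{\log n}.$$

Every ratio $2^{\varepsilon\Lambda(n)}$ is achievable in polynomial time. No ratio $2^{o(\Lambda(n))}$ is, unless the Exponential Time Hypothesis (ETH) fails. ETH asserts that 3SAT needs time exponential in the number of variables. Under it we also find the degree of the polynomial, which is $\Theta(1/\varepsilon)$. Table 1 lists the results.

| policy | horizon | ratio | complexity | source |
|---|---|---|---|---|
| *Partial observability* | | | | |
| history-dependent | $n$ | constant | not polynomial unless P = PSPACE | Lusena et al. |
| history-dependent | $n$ | $2^{n^{1-\delta}}$ | not polynomial unless P = PSPACE | Theorem 4.2 |
| history- or time-dependent | $n$ | $2^{\varepsilon\Lambda(n)}$ | time $n^{O(1/\varepsilon)}$ | Corollary 3.2 |
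| history- or time-dependent | $n^{O(1)}$ | $n^{\varepsilon n}$ | polynomial | Corollary 5.1 |
| *Unobservability* | | | | |
| time-dependent | $n$ | $2^{\varepsilon\Lambda(n)}$ | time $n^{\Omega(1/\varepsilon)}$ under ETH | Theorem 4.4 |
| time-dependent | $n$ | $2^{o(\Lambda(n))}$ | not polynomial under ETH | Corollary 4.5 |

Table 1: Approximability of POMDPs with non-negative rewards

The shape of $\Lambda$ has a short explanation. In time $W^{O(W)}$, a planner can keep track of $W$ states with precision $1/\mathrm{poly}(W)$. We show that, in an arbitrary POMDP, it can choose these states so that it loses only a factor $\mathrm{poly}(W)$ for every $W$ states of the process. The total loss is $W^{O(n/W)}$. Polynomial time allows $W=\Theta(\log n/\log\log n)$, which gives $2^{O(\Lambda(n))}$.

For the lower bound, we encode a formula of size $\Theta(W\log W)$ in $O(W)$ states, so that satisfiability changes the value by a factor $W^{\Omega(1)}$. Each of these two features accounts for one factor $\log\log n$.

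### 1.1 Earlier Algorithms and Lower Bounds

Exact algorithms maintain sets of value vectors (Smallwood & Sondik, 1973). Grid methods give additive guarantees in time exponential in the number of states (Lovejoy, 1991) or in a rank parameter (Even-Dar, Kakade, & Mansour, 2005). Faster additive approximations are known when observations are informative (Burago, de Rougemont, & Slissenko, 1996; Golowich, Moitra, & Rohatgi, 2022; Dobson, Jog, & Shiu, 2026). For unrestricted POMDPs with action set $\mathcal A$, acting uniformly at random achieves the ratio $|\mathcal A|^n$. We know of no earlier polynomial-time guarantee of the form $2^{o(n)}$.

Our algorithm uses the backups of Smallwood and Sondik. It rounds vectors to a grid, much as one does for approximate Pareto sets (Papadimitriou & Yannakakis, 2000). The new ingredients are the choice of the few coordinates that are kept and the analysis of what is lost on the others.

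The closest lower bounds are those of Lusena et al. (2001) and Condon's (1993) nonapproximability theorem for the max word problem for matrices. Hardness of additive approximation is treated by Golowich et al. (2022) and by Brice, Cano, Chatterjee, Henzinger, and Muroya (2026). Chaining copies of a hard instance, as Lusena et al. do, raises a constant gap to $2^{n^{1-\delta}}$. We regard that step as folklore and record it for comparison.

Our tight lower bound also ends with a chain, but its links must be far smaller. They are built from greedy codes (Gilbert, 1952), a quadratic scoring rule (Brier, 1950), and a counter whose levels all share one copy of a test. Repeating a low-probability test inside a loop goes back to Freivalds (1981) and Condon and Lipton (1989). Lower bounds of the form $W^{\Omega(W)}$ under ETH were developed for other problems by Lokshtanov, Marx, and Saurabh (2018).

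### 1.2 Structure of This Paper

Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 gives the lower bounds. Section 5 treats longer horizons and says what remains open. The routine proof of Theorem 4.2 is in the appendix.

## 2. Definitions

We use the conventions of Lusena et al. (2001). Logarithms are to base 2.

### 2.1 Partially Observable Markov Decision Processes

A POMDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$ consisting of

- finite sets $\mathcal S$, $\mathcal A$, $\mathcal O$ of states, actions and observations, and an initial state $s_0$;
- transition probabilities $t(s,a,s')$;
- an observation $o(s)$ for each state $s$;
- rewards $r(s,a)$.

We write $n=|\mathcal S|$. The process is given by explicit tables. It has at most $n$ actions and at most $n$ observations. Probabilities are binary fractions with at most $n$ bits, and rewards are non-negative integers with at most $n$ bits. The process is *unobservable* if $o$ is constant.

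We assume $\sum_{s'}t(s,a,s')=1$. Actions that halt the process can be redirected to one extra state without rewards, which affects none of our asymptotic bounds.

### 2.2 Policies and Performances

A *history-dependent* policy chooses each action as a function of all observations so far. A *time-dependent* policy uses only the current observation and the time. For an unobservable process, a policy of either type is simply a sequence of actions.

Let $X_i$ and $A_i$ be the state and action at time $i$, with $X_0=s_0$. The *performance* of a policy with horizon $H$ is

$$\mathbb E\sum_{i=0}^{H-1}r(X_i,A_i).$$

The *value* $\mathrm{val}(M)$ is the largest performance of a policy of the type under discussion. Unless we say otherwise, $H=n$.

Our algorithm outputs a *finite-state controller*. This is a table that maps a memory state and an observation to an action and a new memory state. The performance of a controller can be computed in time polynomial in its size, $n$ and $H$.

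We do not consider stationary policies or rewards of both signs. In those cases it is already NP-hard to decide whether the value is positive (Lusena et al., 2001, Section 4), so no ratio is achievable unless P = NP.

## 3. Approximability

An algorithm *approximates the value within $R$* if it outputs a number $v$ with $\mathrm{val}(M)/R\le v\le\mathrm{val}(M)$. It *finds a policy within $R$* if it outputs a controller, implementing a policy of the required type, whose performance is such a number. Our upper bounds find policies, and our lower bounds apply even to values. In a bound such as $n^{O(1/\varepsilon)}$, the constant in the exponent is absolute, while the leading constant may depend on $\varepsilon$.

**Theorem 3.1** *Let $2\le W\le T$ be integers. For POMDPs with $n$ states and horizon $H$, a deterministic algorithm finds a history-dependent policy within*

$$H\cdot T^{\,9(1+n/W+H/T)}$$

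*in time $T^{O(W)}(nH)^{O(1)}$. The same holds for time-dependent policies.*

The algorithm is value iteration with severe pruning. At each time it sorts the states by their estimated values, and it keeps only vectors supported on at most $W$ consecutive states. This loses little as long as a trajectory climbs slowly through the order. A trajectory can jump over many new states only a few times, because there are only $n$ states.

**Proof** For an action $a$ and a vector $\alpha\in\mathbb R_{\ge0}^{\mathcal S}$, let

$$(F_a\alpha)(s)=r(s,a)+\sum_{s'}t(s,a,s')\,\alpha(s').$$

A *backup* of a set $\Gamma$ of vectors is obtained by choosing $a_z\in\mathcal A$ and $\alpha_z\in\Gamma$ for each observation $z$, and setting

$$\beta(s)=(F_{a_z}\alpha_z)(s)\qquad\text{where } z=o(s).$$

In the time-dependent case we require all the $\alpha_z$ to be equal. This is the only difference between the two algorithms. Let $\mathbf 1_s$ denote the unit vector of state $s$, and put $D=2TW$.

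The algorithm starts with $q_H=0$ and $\Gamma_H=\{0\}$. For $i=H-1,\dots,0$ it does the following.

1. For every state $s$, set
$$q_i(s)=\max\Big\{q_{i+1}(s),\ \max_{a\in\mathcal A,\ \alpha\in\Gamma_{i+1}}(F_a\alpha)(s)\Big\}.$$
2. Sort the states by increasing $q_i$, breaking ties in a fixed way. An *$i$-window* is a set of at most $W$ consecutive states in this order. It may be empty.
3. Call $\alpha$ a *grid vector* if it vanishes outside some $i$-window and $\alpha(s)\in\{0,\frac1D,\frac2D,\dots,1\}\cdot q_i(s)$ for all $s$. Let $\Gamma_i$ consist of the grid vectors that are coordinatewise at most some backup of $\Gamma_{i+1}$, together with the vectors $q_i(s)\mathbf 1_s$ for $s\in\mathcal S$.

Note that $q_i(s)$ is non-increasing in $i$, and that $r(s,a)\le q_i(s)$ for $i<H$. Every backup $\beta$ of $\Gamma_{i+1}$ satisfies $0\le\beta\le q_i$. Hence, for any $i$-window $J$, rounding $\beta$ down gives a vector $\alpha\in\Gamma_i$ that vanishes outside $J$ and satisfies

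$$\alpha(s)\ge\beta(s)-q_i(s)/D\qquad(s\in J).\tag{1}$$

**Claim 1** *In time $T^{O(W)}(nH)^{O(1)}$, the algorithm yields a controller of the required type with performance at least $q_0(s_0)$.*

**Proof** The controller has a memory state $(i,\alpha)$ for each $\alpha\in\Gamma_i$. We arrange, by backward induction, that from this memory state and any state $s$ it earns at least $\alpha(s)$ in $H-i$ steps.

The memory state $(H,0)$ repeats an arbitrary action. If $\alpha$ is at most the backup given by $(a_z,\alpha_z)_z$, then on observation $z$ the controller plays $a_z$ and moves to $(i+1,\alpha_z)$. This covers $\alpha=q_i(s)\mathbf 1_s$ whenever $q_i(s)>q_{i+1}(s)$. In the remaining case $\alpha=q_{i+1}(s)\mathbf 1_s\in\Gamma_{i+1}$, and $(i,\alpha)$ behaves like $(i+1,\alpha)$. The extra step cannot decrease the reward.

The initial memory state is $(0,q_0(s_0)\mathbf 1_{s_0})$. In the time-dependent case the memory updates ignore the observations, so the policy is time-dependent.

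At each time there are at most $(nW+1)(D+1)^W$ grid vectors. To test whether $\alpha$ is at most a backup, we check that for every $z$ some pair $(a,\alpha')\in\mathcal A\times\Gamma_{i+1}$ has $F_a\alpha'\ge\alpha$ on $o^{-1}(z)$. In the time-dependent case we enumerate $\alpha'$ first and then look for an action for each $z$. All entries at time $i$ are integer multiples of $(2^nD)^{-(H-i)}$ and are at most $H2^n$. Since $D\le2T^2$, the time bound follows. □

The next claim bounds the contribution of trajectories that stay inside windows.

**Claim 2** *Let $0\le i<j\le\min\{i+T,H-1\}$, and let $J_l$ be an $l$-window for each $i<l<j$. Start the process at time $i$ in state $s$, under any policy $\pi$ of the required type. Then for every state $y$,*

$$\Pr\big[X_l\in J_l\text{ for all }i<l<j,\ X_j=y\big]\cdot q_j(y)\le2q_i(s).$$

**Proof** We use induction on $j$. To each observation sequence $\eta$ of length $l-i$, where $i<l\le j$, we attach a vector $\alpha^\eta\in\Gamma_l$, working backward. For $l=j$, let $\alpha^\eta=q_j(y)\mathbf 1_y$.

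For $i\le l<j$ and $\eta$ of length $l-i$, let $\beta^\eta$ be the backup in which $a_z$ is the action of $\pi$ after the observations $\eta z$, and $\alpha_z=\alpha^{\eta z}$. If $l>i$, let $\alpha^\eta$ be the rounding of $\beta^\eta$ on $J_l$. When $\pi$ is time-dependent, these vectors depend only on the length of $\eta$, so the backups are of the permitted kind.

Let $\eta_l$ be the sequence observed at times $i,\dots,l-1$. Let $\mathcal E_l$ be the event that $X_{l'}\in J_{l'}$ for all $i<l'<l$, and put

$$Z_l=\mathbb E\big[\alpha^{\eta_l}(X_l);\ \mathcal E_l\big].$$

Then $Z_j$ is the quantity to be bounded. Since rewards are non-negative,

$$\beta^{\eta_l}(X_l)\ge\mathbb E\big[\alpha^{\eta_{l+1}}(X_{l+1})\mid X_i,\dots,X_l\big].\tag{2}$$

For $l=i$ this gives $Z_{i+1}\le q_i(s)$. For $i<l<j$, the event $\mathcal E_{l+1}=\mathcal E_l\cap\{X_l\in J_l\}$ is determined by $X_i,\dots,X_l$. By (1), (2) and the induction hypothesis,

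$$Z_l\ \ge\ Z_{l+1}-\frac1D\sum_{u\in J_l}\Pr[\mathcal E_l,\ X_l=u]\,q_l(u)\ \ge\ Z_{l+1}-\frac{2W}{D}\,q_i(s).$$

We have $2W/D=1/T$, and there are fewer than $T$ such indices $l$. Thus $Z_j\le2q_i(s)$. □

We now account for all trajectories.

**Claim 3** *For every policy of the required type and every $0\le h<H$,*

$$\mathbb E\,q_h(X_h)\le T^{\,9(1+n/W+H/T)}\,q_0(s_0).$$

**Proof** Given a time $j$ and a *level* $m\ge0$, assign *rank* 0 to the states with $q_j(s)\le m$. Give the other states the ranks $1,2,\dots$ in the sorted order at time $j$. The states of ranks $1,\dots,W$ form a $j$-window.

We cut the trajectory into phases. Put $i_0=0$ and $m_0=q_0(s_0)$. Suppose $i_k<h$, and measure ranks relative to $m_k$. Let $i_{k+1}$ be the first time $j>i_k$ at which either $X_j$ has rank greater than $W$, or $j=\min\{i_k+T,h\}$. Let $d_{k+1}$ be the rank of the state at that time, and set

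$$m_{k+1}=\max\{m_k,\ q_{i_{k+1}}(X_{i_{k+1}})\}.$$

Every phase therefore starts in a state of rank 0. Let $K$ be the number of phases, so that $i_K=h$ and $q_h(X_h)\le m_K$.

We first show that on every trajectory

$$\sum_{k=1}^K d_k\le n\qquad\text{and}\qquad K\le1+\frac nW+\frac HT.\tag{3}$$

Let $U_k=\{s:q_{i_k}(s)\le m_k\}$. Levels never decrease, and $q_i(s)$ never increases with $i$, so $U_k\subseteq U_{k+1}$. Consider the states of ranks $1,\dots,d_{k+1}$ at time $i_{k+1}$, relative to $m_k$. They belong to $U_{k+1}$. They do not belong to $U_k$, because $q_{i_k}(s)\ge q_{i_{k+1}}(s)>m_k$. This proves the first inequality. The second follows because each phase except the last either lasts $T$ steps or ends at a rank greater than $W$.

Next we bound the growth of the level in one phase. Condition on the trajectory up to time $i_k<h$. Fix a possible ending time $j$ and a state $y$ of positive rank at time $j$. If the phase ends at time $j$ in $y$, then there is a last time $l$, with $i_k\le l<j$, at which the rank is 0. At all times strictly between $l$ and $j$, the rank lies in $\{1,\dots,W\}$.

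For each fixed $l$, condition further on a trajectory up to time $l$ with $q_l(X_l)\le m_k$, and apply Claim 2 to the remainder of the policy. Summing over the at most $T$ choices of $l$ gives

$$\Pr[i_{k+1}=j,\ X_j=y]\cdot q_j(y)\le2Tm_k.$$

There are at most $T$ choices of $j$, and for each of them at most one state of each positive rank. If the phase ends at rank 0, then $m_{k+1}=m_k$. Otherwise $m_{k+1}=q_j(y)$. Therefore

$$\mathbb E\left[\frac{m_{k+1}}{(d_{k+1}+1)^2}\ \middle|\ X_0,\dots,X_{i_k}\right]\le m_k+2T^2m_k\sum_{d\ge1}\frac1{(d+1)^2}\le3T^2m_k.$$

It follows that

$$Y_k=m_k\Big/\prod_{l=1}^k3T^2(d_l+1)^2,$$

held constant after the last phase, is a supermartingale. Since $K\le h$, we get $\mathbb E\,Y_K\le q_0(s_0)$.

Finally, $d+1\le W\exp(d/W)$ for all $d\ge0$. By (3), the denominator of $Y_K$ is always at most

$$(3T^2W^2)^{1+n/W+H/T}\exp(2n/W)\le T^{\,9(1+n/W+H/T)},$$

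where we used $3T^2W^2\le T^6$ and $\exp(2)\le T^3$. The claim follows from $q_h(X_h)\le m_K$. □

Since $r(X_h,A_h)\le q_h(X_h)$, summing Claim 3 over $h<H$ gives

$$\mathrm{val}(M)\le H\,T^{\,9(1+n/W+H/T)}\,q_0(s_0).$$

Together with Claim 1, this proves the theorem. □

**Corollary 3.2** *Let $0<\varepsilon\le1$. For POMDPs with $n$ states and horizon $n$, a history-dependent policy within $2^{\varepsilon\Lambda(n)}$ can be found deterministically in time $n^{O(1/\varepsilon)}$. The same holds for time-dependent policies.*

**Proof** Take $T=W=\lceil40\log n/(\varepsilon\log\log n)\rceil$. For large $n$ we have $\log W\le2\log\log n$, so $W^{O(W)}=n^{O(1/\varepsilon)}$. The logarithm of the ratio is at most

$$\log n+9\Big(1+\frac{2n}W\Big)\log W\le\big(0.9\,\varepsilon+o(1)\big)\Lambda(n).$$

The finitely many instances for which $n$ is too small are solved exactly. □

## 4. Non-Approximability for Finite-Horizon POMDPs

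We begin with the known result, restated in terms of ratios.

**Theorem 4.1** *(Lusena et al., 2001, Theorem 4.11) Let $R\ge1$ be a constant. The history-dependent value of POMDPs with non-negative rewards can be approximated within $R$ in polynomial time if and only if* P = PSPACE.

The usual product construction strengthens this. The details are in Appendix A.

**Theorem 4.2** *Let $0<\delta<1$. The history-dependent value can be approximated within $2^{n^{1-\delta}}$ in polynomial time if and only if* P = PSPACE.

Polynomial-time reductions are unlikely to go further. Taking $T=W$ to be a small power of $n$ in Theorem 3.1 achieves any ratio $2^{n^{1-o(1)}}$ in time $O(2^{n^\delta})$, for every $\delta>0$. If such a ratio were PSPACE-hard, all of PSPACE would have algorithms that fast.

To reach the threshold we therefore use ETH. By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), ETH implies that for some $\delta_0>0$, 3SAT with $m$ *clauses* cannot be decided in time $O(2^{\delta_0m})$.

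The reduction passes through the following problem. A *$(k,E,\ell)$-agreement instance* consists of disjoint nonempty lists $\mathcal A_1,\dots,\mathcal A_k$ and $E$ constraints. Constraint $e$ specifies two indices $f(e)<g(e)$ and two tables

$$x_e:\mathcal A_{f(e)}\to\{0,1\}^\ell,\qquad y_e:\mathcal A_{g(e)}\to\{0,1\}^\ell.$$

A *solution* is a tuple $(a_1,\dots,a_k)$, with $a_j\in\mathcal A_j$, such that $x_e(a_{f(e)})=y_e(a_{g(e)})$ for every $e$.

**Theorem 4.3** *There is an absolute constant $c_0>0$ with the following property. Fix $k$ and $E$, and let $\ell$ be sufficiently large. From a $(k,E,\ell)$-agreement instance and an integer $n\ge\ell^2+\sum_j|\mathcal A_j|$, one can construct a number $\theta>0$ and an unobservable process $M$ with $n$ states and rewards in $\{0,1\}$, such that for every horizon $H\ge n$:*

- *if there is a solution, then $\mathrm{val}(M)\ge\theta$;*
- *if there is none, then $\mathrm{val}(M)\le\theta\cdot2^{-c_0n(\log\ell)^2/(E\ell)}$.*

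*The construction takes time $(n2^\ell)^{O(1)}$, with an absolute constant in the exponent.*

**Proof** The construction has three stages. The first is a test with few states and a small bias. The second amplifies the bias while adding few states. The third chains copies of the second.

By repeating constraints we may assume that $E$ is a power of 2. This at most doubles $E$ and only changes $c_0$. Let $Q$ be the largest power of 2 with $Q^{20}\le\ell$, and let $L$ be the least power of 2 with $L\ge4\ell/\log Q$. Then $L=\Theta(\ell/\log\ell)$, with absolute constants.

*The first stage.* We encode strings of $\ell$ bits as words of length $L$ over the alphabet $\{0,\frac1Q,\dots,\frac{Q-1}Q\}$, so that distinct codewords differ in at least $L/2$ positions. For $Q\ge16$, a Hamming ball of radius $L/2$ contains at most $2^LQ^{L/2}\le Q^{3L/4}$ words. Greedy selection therefore finds at least $Q^{L/4}\ge2^\ell$ codewords. It takes time $2^{O(\ell)}$, because $Q^L\le2^{8\ell}$.

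The *test* has states $(e,w)$ and $(e,w,b_1,b_2)$, where $1\le e\le E$, $1\le w\le L$ and $b_1,b_2\in\{0,1\}$. It has two further states, *pass* and *fail*. It starts in a uniformly random state $(e,w)$. Its actions are the elements of the lists, and they act as follows.

- In state $(e,w)$, on an action $a\in\mathcal A_{f(e)}$, let $x$ be symbol $w$ of the codeword of $x_e(a)$. Draw independent bits $b_1,b_2$, each with mean $x$, and move to $(e,w,b_1,b_2)$.
- In state $(e,w,b_1,b_2)$, on an action $a\in\mathcal A_{g(e)}$, let $y$ be symbol $w$ of the codeword of $y_e(a)$. Move to *pass* with probability $\frac12\big(1-(b_1-y)(b_2-y)\big)$, and otherwise to *fail*.
- In all other cases, a list element leaves the test state unchanged.

After actions $a_1,\dots,a_k$ with $a_j\in\mathcal A_j$, the test is in *pass* or *fail*. Given $(e,w)$, it passes with probability $\frac12(1-(x-y)^2)$. A solution therefore passes with probability exactly $\frac12$. Any other tuple violates some constraint, and for that constraint $|x-y|\ge1/Q$ in at least half the positions. Such a tuple passes with probability at most

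$$\frac{1-\gamma}2,\qquad\text{where }\gamma=\frac1{2EQ^2}.\tag{4}$$

*The second stage.* We let the test drive a random walk on $\{0,\dots,C\}$, where $C=Q^3$. We cannot afford one copy of the test for each position of the walk. Instead, the process forgets its position when it enters the test, and the policy supplies the position afterward. The policy could lie about it. To make lying unprofitable, the test is entered only with small probability, and the other trajectories check the policy's behavior.

We add actions $\mathit{load}_c$ and $\mathit{unload}_c$ for $0<c<C$. A *round* is a sequence

$$\mathit{load}_c,\ a_1,\ \dots,\ a_k,\ \mathit{unload}_c\qquad(a_j\in\mathcal A_j).$$

The process $G$ consists of the test states, *counter states* $[c]$ for $0\le c\le C$, and *waiting states* $[c',c,j]$ for $0<c',c<C$ and $0\le j\le k$. It starts in $[1]$. The state $[0]$ is a sink, and $[C]$ is the *exit*, which is absorbing for now. The other transitions are these.

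- In $[c']$ with $0<c'<C$, the action $\mathit{load}_c$ leads to $[c',c,0]$ if $c\ne c'$. If $c=c'$, it starts the test with probability $C^{-2}$, and otherwise leads to $[c,c,0]$.
- In $[c',c,j-1]$, any action in $\mathcal A_j$ leads to $[c',c,j]$. In $[c',c,k]$, the action $\mathit{unload}_c$ leads to $[c']$.
- Test states respond to list elements as above. The action $\mathit{unload}_c$ leads from *pass* to $[c+1]$, and from *fail* to $[c-1]$.
- Every other pair of a state and an action leads to $[0]$.

Suppose a round with index $c$ begins in $[c']$, where $0<c'<C$. If $c\ne c'$, it ends in $[c']$. If $c=c'$, the counter moves with probability $C^{-2}$, going up if the test passes and down if it fails.

**Claim 4** *Suppose there is a solution. Let $\pi$ play rounds with this solution, with $c$ cycling through $1,\dots,C-1$. Started in $[1]$ at the beginning of any round of $\pi$, the process $G$ reaches its exit within $2C^5$ rounds with probability at least $1/(2C)$.*

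**Proof** The moves of the counter form a symmetric random walk started at 1. It is absorbed at $C$ with probability $1/C$, and its expected number of moves before absorption at $0$ or $C$ is $C-1$.

The current position is loaded once in every $C-1$ rounds. So, given the past, the expected number of rounds until the next move is at most $C^3$. The expected number of rounds until absorption is thus at most $C^4$. By Markov's inequality, more than $2C^5$ rounds are needed with probability at most $1/(2C)$. Subtracting this from $1/C$ proves the claim. □

**Claim 5** *Suppose there is no solution. Under any infinite sequence of actions, $G$ reaches its exit with probability at most $2C^{-2}$.*

**Proof** Take the longest prefix of the sequence that consists of complete rounds. It may be empty or infinite. By (4), the test in each of these rounds passes with some probability $p\le(1-\gamma)/2\le1/(2+\gamma)$. For such $p$,

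$$p(1+\gamma)+\frac{1-p}{1+\gamma}\le1.$$

Hence $(1+\gamma)^c$, where $[c]$ is the state at the end of a round, is a non-negative supermartingale. The exit is reached during the prefix with probability at most

$$(1+\gamma)^{1-C}\le2^{-\gamma(C-1)}\le2^{-Q/(4E)}\le C^{-2}.$$

The last inequality holds because $E$ is fixed and $\ell$ is large.

If the prefix is finite, the next $k+2$ actions do not form a round. Consider a trajectory that is in $[c']$, with $0<c'<C$, at the end of the prefix. It enters the test on the next action with probability at most $C^{-2}$. Otherwise it goes to $[0]$, either at once or when a waiting state meets the first action that violates the form of a round. So the exit is first reached after the prefix with probability at most $C^{-2}$. □

*The third stage.* We have $C^5\le\ell^{3/4}$ and $L=\Theta(\ell/\log\ell)$. For large $\ell$, the number of states of $G$ is therefore at most

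$$5EL+2+(C+1)+(k+1)C^2\le6EL,$$

and the rounds in Claim 4 take at most $2(k+2)C^5\le L$ steps.

Take $B=\lfloor(n-1)/(6EL)\rfloor$ copies of $G$, all with the same actions. Since $n\ge\ell^2$, we have $B\ge n/(12EL)$. Replace the exit of each copy but the last by the state $[1]$ of the next copy, and merge the sinks. The last exit pays reward 1 on any action and then moves to the sink. There are no other rewards. Adding unreachable states gives an unobservable process $M$ with exactly $n$ states.

It has at most $\sum_j|\mathcal A_j|+2C\le n$ actions. Because $E$, $L$ and $Q$ are powers of 2, its probabilities are binary fractions with $O(\log(E\ell))$ bits, which is fewer than $n$. It can be written down in the stated time.

Put $\theta=(2C)^{-B}$. If there is a solution, the policy of Claim 4 enters each copy at the beginning of a round. With probability at least $\theta$, it reaches the last exit within $BL\le n-1$ steps and collects the reward.

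If there is no solution, fix any policy and condition on the time at which a copy is first entered. Since $M$ is unobservable, the remaining actions form a fixed sequence, and Claim 5 applies. Thus

$$\mathrm{val}(M)\le(2C^{-2})^B=\theta\,(C/4)^{-B}.$$

Finally,

$$B\log(C/4)\ge\frac{n\log(C/4)}{12EL}=\Omega\!\left(\frac{n(\log\ell)^2}{E\ell}\right),$$

with an absolute constant. □

We can now show that Corollary 3.2 is optimal.

**Theorem 4.4** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, the value cannot be approximated within $2^{\varepsilon\Lambda(n)}$ in time $O(n^{c/\varepsilon})$. This holds even for unobservable processes with rewards in $\{0,1\}$.*

**Proof** Put $k=\lfloor c_0/(16\varepsilon)\rfloor$, which is at least 2 for small $\varepsilon$. Given a 3SAT formula with $m$ clauses, divide the clauses into $k$ groups of at most $\lceil m/k\rceil$ each. Let $\mathcal A_j$ list the assignments to the variables of group $j$ that satisfy that group, tagged with $j$. Then $|\mathcal A_j|\le2^{3\lceil m/k\rceil}$. If a list is empty, the formula is unsatisfiable and we stop.

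For each variable, consider the groups containing it, and require successive ones to give it the same value. This makes at most $3m$ equalities between bits. Put $\ell=\lceil m/k^2\rceil$. For each pair of groups, pack its equalities into equalities between $\ell$-bit strings, padding with zeros. At most $3m/\ell+k^2\le4k^2$ constraints result. Adding trivial constraints gives a $(k,E,\ell)$-agreement instance with $E=4k^2$, which has a solution exactly when the formula is satisfiable.

Apply Theorem 4.3 with $n=2^{\lceil4m/k\rceil}$. For large $m$, its hypotheses hold, and

$$2^\ell\le n,\qquad E\ell\le2k\log n,\qquad\log\ell\ge\tfrac12\log\log n.$$

The reduction takes time $O(n^{c_1})$ for an absolute constant $c_1$. Its gap is at least $2^{c_0\Lambda(n)/(8k)}\ge2^{2\varepsilon\Lambda(n)}$. An approximation within $2^{\varepsilon\Lambda(n)}$ therefore decides the formula.

If the approximation takes time $O(n^d)$, then 3SAT is decided in time $O(2^{4\max\{d,c_1\}m/k})$. By ETH, $\max\{d,c_1\}>\delta_0k/4$. For small $\varepsilon$ we have $\delta_0k/4\ge c_1$, and hence $d>\delta_0k/4\ge\delta_0c_0/(128\varepsilon)$. □

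**Corollary 4.5** *Assume ETH. For both history-dependent and time-dependent policies, the value can be approximated in polynomial time within $2^{\varepsilon\Lambda(n)}$ for every $\varepsilon>0$, but not within any ratio $2^{o(\Lambda(n))}$.*

**Proof** The first part is Corollary 3.2. A polynomial-time algorithm with ratio $2^{o(\Lambda(n))}$ would achieve every ratio $2^{\varepsilon\Lambda(n)}$ for large $n$, with one fixed exponent. This contradicts Theorem 4.4. □

## 5. Longer Horizons

The threshold does not depend on the horizon being exactly $n$.

**Corollary 5.1** *Fix $b\ge1$, and let the horizon be a polynomial-time computable function $H=H(n)$.*

1. *If $n\le H\le n(\log n)^b$, then Corollary 3.2, Theorem 4.4 and Corollary 4.5 remain true, with constants that may depend on $b$.*
2. *If $n\le H\le n^b$, then for every $\varepsilon>0$ a policy within $n^{\varepsilon n}$ can be found in polynomial time. Under ETH, no ratio $2^{o(\Lambda(n))}$ is achievable in polynomial time.*

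**Proof** Theorem 4.3 holds for all $H\ge n$, which gives the lower bounds. For the upper bounds, use Theorem 3.1 with $T=W\lceil H/n\rceil$. The logarithm of the ratio is at most $\log H+9(1+2n/W)\log T$, and the time is $2^{O(W\log T)}(nH)^{O(1)}$.

In the first case, take $W$ to be a sufficiently large multiple of $\log n/(\varepsilon\log\log n)$, so that $\log T=O(b\log\log n)$. In the second case, take $W$ to be a sufficiently large constant, so that $\log T=O(b\log n)$. □

Two questions remain open. For horizons such as $n^2$, our bounds determine the logarithm of the best ratio only up to a polylogarithmic factor. Also, the reduction of Theorem 4.4 uses polynomially many actions, as the model permits. With a constant number of actions, the threshold may be smaller.

## Appendix A. Proof of Theorem 4.2

If P = PSPACE, Theorem 4.1 gives the approximation. For the converse, let $M$ have $N$ states and horizon $N$. We first turn its performance into a probability.

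Define $M'$ with states $(i,s)$ and $(i,\top)$, for $0\le i\le N$ and $s\in\mathcal S$, and a sink. It starts in $(0,s_0)$. For $i<N$, action $a$ leads from $(i,s)$

- to $(i+1,s')$ with probability $t(s,a,s')/2$;
- to $(i+1,\top)$ with probability $2^{i-2N}r(s,a)$, which is at most $1/2$;
- to the sink with the remaining probability.

For $i<N$, the state $(i,\top)$ leads to $(i+1,\top)$. The states $(N,s)$ lead to the sink. The observation in $(i,s)$ is $o(s)$, and all other states have one fixed observation. Under a policy $\pi$, the probability of reaching $(N,\top)$ is

$$\sum_{i<N}2^{-i}\,2^{i-2N}\,\mathbb E\,r(X_i,A_i),$$

where the expectation is taken in $M$. This is $4^{-N}$ times the performance of $\pi$ in $M$.

Chain $B=(2(N+1)^2)^{\lceil1/\delta\rceil}$ copies of $M'$, identifying $(N,\top)$ in each copy with the initial state of the next. The last $(N,\top)$ pays reward 1 and moves to the sink, and there are no other rewards. Pad the result to $n=2B(N+1)^2$ states. The horizon $n$ then exceeds $BN$.

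The value of the chain is $(4^{-N}\mathrm{val}(M))^B$. Restarting an optimal policy every $N$ steps attains this number. No policy does better, because after any trajectory that reaches a copy, the remainder of the policy acts there as a policy for $M'$.

Suppose $v$ approximates this value within $2^{n^{1-\delta}}$. Since $n^{1-\delta}/B\le2(N+1)^2/B^\delta\le1$, the number $4^Nv^{1/B}$ approximates $\mathrm{val}(M)$ within 2. If it is nonzero, we round it down to a power of 2, which takes polynomial time by comparing $B$th powers. This approximates $\mathrm{val}(M)$ within 4, so P = PSPACE by Theorem 4.1. □
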